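\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}
\title{Priority Functions for Delay-Aware Device-to-Device Power Control without Weak Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the priority function of the average cost Markov decision process that trades delay against power for a fixed number of interfering device-to-device pairs. Rayleigh fading, channel access and arrivals are i.i.d.\ over slots, and the arrivals have finite fourth moments. Wang, Zhang and Lau approximated this function under weak interference by perturbing a multidimensional partial differential equation. We solve that equation for arbitrary cross gains: the solution is the value of a concave program over one path of link prices. On bounded sets of queue lengths it is within $\mathcal O(\tau^{2/3})$ of the priority function, where $\tau\le1$ is the slot duration. The exponent is optimal whenever some source is random. For bounded queues and sufficiently weak interference, the program reduces to a Hopf-type formula with no perturbation remainder. We also obtain its first order term, which corrects the published one. For fixed positive cross gains, we determine the large-queue asymptotics of the priority function. Finally, for short slots we give a power control algorithm whose average cost is within $\mathcal O(\tau^{2/3})$ of the optimum at every interference level, provided that its per-stage problem is solved globally.
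\end{abstract}

\section{Introduction}
Device-to-device (D2D) pairs that share a channel interfere, so the power spent on one queue slows down the others. Balancing delay against power is then a Markov decision process (MDP) with one dimension per pair. Its optimal policy is determined by the relative value function $V^*$, also called the \emph{priority function}. Tabulating $V^*$ takes space exponential in the number $K$ of pairs.

Several works approximate $V^*$ through a continuous time model. In \cite{WZL}, Wang, Zhang and Lau replace the Bellman equation by a $K$-dimensional partial differential equation (PDE), solve it without interference, and add a first order correction. Assuming that the coupled PDE has a smooth solution, they state an error of $\mathcal O(\delta^{-2})+o(1)$, where $\delta$ is the carrier sensing distance and $o(1)$ vanishes with the slot duration $\tau$. The method is developed for general weakly coupled systems in \cite{ZCLL} and for fronthaul allocation in \cite{WLP}. Fluid approximations of relative value functions are studied for queueing networks in \cite{Meyn}, and with explicit error bounds for a single speed-scaled queue in \cite{Chen}. In \cite{BG} and \cite{Neely}, the square-root tradeoff between average power and delay is established, up to logarithmic factors, for a fading link and for a downlink. However, the approximations in \cite{WZL,ZCLL,WLP} require weak coupling, and the tradeoff results concern only the average cost. To our knowledge, no approximation of $V^*$ with vanishing error was known at a fixed level of interference.

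In this paper, we remove the weak coupling assumption from the model of \cite{WZL} and find the exact order of the remaining error. Three obstacles have to be overcome.
\begin{itemize}
\item \textbf{Non-Convex Per-Stage Problem:} Under strong interference, the optimal powers jump as the flow weights vary. Continuous fading is known to close the duality gap of such problems \cite{RG}, but we need second order information. Using a comparison argument in the style of \cite{MS}, we show that Rayleigh fading makes the averaged per-stage value smooth and strongly convex on compact sets of positive weights, whatever the cross gains.
\item \textbf{Strongly Coupled Queues:} The PDE does not separate, and the set of empty queues along an optimal trajectory is not known in advance. We solve it in price space. The duality is of the classical type in \cite{Rock}, and the regularity of the price path is in the spirit of \cite{Hager}.
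\item \textbf{Nearly Empty Queues:} Optimal fluid queues stay at zero, where random service is wasted and a Taylor expansion of the Bellman equation fails. We control this layer with a logarithmic barrier, an idea taken from state-constrained diffusions \cite{LL,HT}.
\end{itemize}

Sections II and III give the model and the optimality conditions. Section IV contains the main results, all for fixed $K$. Theorem~\ref{t:exact} constructs an exact solution $J$ of the PDE for arbitrary cross gains. Theorem~\ref{t:error} shows that $V^*-J=\mathcal O(\tau^{2/3})$ on bounded sets, and that this order is attained if some source is random. For the average cost, the exponent $2/3$ is the one predicted by \cite{BG,Neely}; our contribution is the estimate for the whole priority function. Theorems~\ref{t:weak} and~\ref{t:large} give explicit forms for weak interference and for long queues. A power control algorithm follows. All proofs are in the appendices.

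\section{System Model}
We use the model of \cite{WZL}, with a general medium access (MAC) law and no smallness condition on the interference. Data are measured in nats.

\subsection{Channel, Access and Source Models}
There are $K\ge2$ pairs, and slots $n=0,1,\dots$ have duration $\tau\in(0,1]$. Let $H_{kj}$ be the power gain from transmitter $j$ to receiver $k$. Let $\sigma\in\{0,1\}^K$ be the MAC output and $\tau A\in\R_+^K$ the arrivals in a slot.

\begin{assumption}[Fading, Access and Arrivals]\label{a:model}
$H$, $\sigma$ and $A$ are mutually independent and i.i.d.\ over slots.
\begin{itemize}
\item The $H_{kj}$ are independent and exponential with means $L_{kj}$. Here $L_{kk}>0$, and $0\le L_{kj}\le\bar L$ for $j\ne k$, where $\bar L<\infty$ is arbitrary.
\item $\nu_k=\Pr[\sigma_k=1]>0$. We write $\nu_{kj}=\Pr[\sigma_k=\sigma_j=1]$.
\item $\lambda_k=\E A_k>0$ and $\E A_k^4<\infty$.
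\end{itemize}
\end{assumption}

This assumption is in force throughout. With transmit powers $P\in\R_+^K$, noise power $N_0$ and SINR gap $\Gamma$, pair $k$ has rate
\[
r_k=\sigma_k\ln\Big(1+\frac1\Gamma\,\frac{H_{kk}P_k}{N_0+\sum_{j\ne k}\sigma_jH_{kj}P_j}\Big).
\]
The vector of queue lengths evolves as
\begin{equation}\label{e:queue}
Q(n+1)=\big(Q(n)-\tau r(n)\big)^++\tau A(n).
\end{equation}

\subsection{Normalization and Notation}
Given delay weights $\beta_k>0$ and power weights $\gamma_k>0$, put
\[
w_k=\frac{\beta_k}{\lambda_k},\quad p_k=\gamma_kP_k,\quad
\eta_k=\frac{\Gamma N_0\gamma_k}{H_{kk}},\quad
a_k=\frac{\Gamma N_0\gamma_k}{L_{kk}},\quad
F_{kj}=\frac{\sigma_k\sigma_jH_{kj}}{\gamma_jN_0}\ (j\ne k),
\]
and $F_{kk}=0$. Then
\[
r_k=\sigma_k\ln(1+v_k/\eta_k),\qquad v_k=\frac{p_k}{1+(Fp)_k}.
\]
We write $|\cdot|$ and $\|\cdot\|$ for the $\ell_1$ and $\ell_2$ norms, $\mathbf e_k$ for a unit vector, and $E_1(x)=\int_x^\infty t^{-1}e^{-t}dt$. Vector inequalities hold componentwise.

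The positive constants $c,C$ may change from line to line. They may depend on $K$, $\bar L$, the $\nu_k$, the direct gains, the weights, $\Gamma$, $N_0$ and the law of $A$. They do not depend on $\tau$, $Q$ or the individual cross gains, unless stated. A subscript $R$ allows dependence on a bound $|Q|\le R$.

\section{Delay-Aware Control Problem}
This section states the MDP, establishes that its priority function exists, and analyzes the per-stage problem.

\subsection{Problem Formulation and Optimality Conditions}
A policy chooses $p(n)$, possibly at random, from the past and from $(\sigma(n),H(n),Q(n))$. Its cost over $N$ slots is
\[
\mathcal C_N=\tau\sum_{n<N}\E\big[w\cdot Q(n)+|p(n)|\big].
\]

\begin{problem}[Delay-Aware Power Control]\label{p:main}
Minimize the average cost $\limsup_{N\to\infty}\mathcal C_N/(N\tau)$.
\end{problem}

With $Q'$ denoting the successor of $Q$ under \eqref{e:queue}, the Bellman equation is
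\begin{equation}\label{e:bellman}
\tau\theta^*+V^*(Q)=\E_{\sigma,H}\min_{p\ge0}\big\{\tau(w\cdot Q+|p|)+\E_AV^*(Q')\big\}.
\end{equation}
Let $V_\alpha$ be the optimal total cost with discount factor $\alpha<1$ per slot.

\begin{lemma}[Existence of the Priority Function]\label{l:exist}
As $\alpha\uparrow1$, the functions $V_\alpha-V_\alpha(0)$ have locally uniform limit points. Every such limit $V^*$ is continuous and solves \eqref{e:bellman}, where $\theta^*\le C$ is the optimal cost of Problem~\ref{p:main} from every initial state. A policy attaining the minimum in \eqref{e:bellman} is optimal, and
\begin{equation}\label{e:growth}
0\le V^*(Q)\le C|Q|(1+|Q|).
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

From now on, $V^*$ is any such limit. By \eqref{e:growth} it meets the transversality condition of \cite{WZL}. Under the uniqueness assumed there, it is the priority function of that paper, normalized by $V^*(0)=0$.

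\subsection{Regularity of the Per-Stage Problem}
For flow weights, or \emph{prices}, $y\in\R^K$, define
\begin{equation}\label{e:G}
G(y)=\E\max_{p\ge0}\{y\cdot r-|p|\}.
\end{equation}
Fix a measurable global maximizer $p(y)$, with rates $r(y)$. Let $d_k>0$ solve $\nu_kE_1(a_k/d_k)=\lambda_k$, and put
\[
c^\infty=\sup_y\{\lambda\cdot y-G(y)\},\qquad \Phi(y)=G(y)-\lambda\cdot y+c^\infty\ge0 .
\]

\begin{lemma}[Smoothing by Rayleigh Fading]\label{l:G}
\begin{enumerate}
\item[(a)] If $p_k(y)>0$, then $\sigma_k=1$ and $\eta_k+v_k\le y_k$. Hence $r_k(y)\le\sigma_k\ln^+(y_k^+/\eta_k)$.
\item[(b)] $G$ is convex and differentiable, with $\nabla G(y)=\E r(y)$. On each compact box in $(0,\infty)^K$, it is $m$-strongly convex and $\nabla G$ is $M$-Lipschitz, where $m,M>0$ do not depend on the cross gains.
\item[(c)] $\Phi$ is coercive and has a unique zero $y^*$, with $y^*\ge d$ and $|y^*|\le C$. Moreover, $\partial_k\Phi(y)<0$ whenever $y_k<d_k$.
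\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

In this notation, the PDE of \cite[Theorem 2]{WZL} reads
\begin{equation}\label{e:pde}
\Phi(\nabla J(Q))=w\cdot Q\quad(Q\in\R_+^K),\qquad J(0)=0 .
\end{equation}

\section{Power Control Solution under Arbitrary Interference}
We first solve \eqref{e:pde} and compare the solution with $V^*$. We then make it explicit in two regimes and derive a policy from it.

\subsection{Exact Solution of the PDE and Sharp Error Bound}
\begin{definition}[Price Path]
A price path is a Lipschitz map $y:[0,\infty)\to\R^K$ such that $\dot y\ge-w$ almost everywhere and $y(t)=y^*$ for all large $t$.
\end{definition}

\begin{theorem}[Exact Solution of the Coupled PDE]\label{t:exact}
For arbitrary cross gains, the function
\begin{equation}\label{e:J}
J(Q)=\max_{\text{price paths }y}\Big\{y(0)\cdot Q-\int_0^\infty\Phi(y(t))\,dt\Big\}
\end{equation}
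is a convex $\mathcal C^1$ solution of \eqref{e:pde}. The maximizer is unique, $\nabla J(Q)=y(0)$, and $y(t)=y^*$ for $t\ge T$, where $T=T(Q)\le C(1+|Q|)$. The fluid queue $q(t)=Q-\int_0^t\nabla\Phi(y(s))\,ds$ satisfies
\begin{equation}\label{e:comp}
q\ge0,\qquad q(t)=0\ \text{ for } t\ge T,\qquad q\cdot(\dot y+w)=0\ \text{ a.e.}
\end{equation}
Furthermore, for $h>0$ and $Nh\ge T$, the concave program in $KN$ variables
\begin{equation}\label{e:Jh}
J_h(Q)=\max\Big\{y_0\cdot Q-h\sum_{n=0}^{N-1}\Phi(y_n):\ y_n\ge y_{n-1}-hw\ (1\le n\le N),\ y_N=y^*\Big\}
\end{equation}
satisfies $0\le J(Q)-J_h(Q)\le\frac h2\,w\cdot Q$.
\end{theorem}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

Thus the price of a link falls at the constant speed $w_k$ while its fluid queue is nonempty. The next theorem, our main result, shows that $J$ is the solution of \eqref{e:pde} that the MDP selects.

\begin{theorem}[Sharp Approximation of the Priority Function]\label{t:error}
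Under Assumption~\ref{a:model}, the following hold for every $R>0$.
\begin{enumerate}
\item[(a)] For all $\tau\in(0,1]$,
\[
\sup_{|Q|\le R}|V^*(Q)-J(Q)|\le C_R\,\tau^{2/3},\qquad 0\le\theta^*-c^\infty\le C\tau^{2/3}.
\]
\item[(b)] For all $\tau\in(0,1]$ and all $Q\in\R_+^K$,
\[
|V^*(Q)-J(Q)|\le C\sqrt\tau\,(1+|Q|)^{3/2}\ln(2+|Q|).
\]
\item[(c)] If some $A_k$ has positive variance, then for all $\tau\le\tau_R$, with $\tau_R>0$,
\[
\sup_{|Q|\le R}|V^*(Q)-J(Q)|\ge c_R\,\tau^{2/3},\qquad\theta^*-c^\infty\ge c\,\tau^{2/3}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

\begin{remark}[Comparison with Earlier Error Bounds]
Relative to the error $\mathcal O(\delta^{-2})+o(1)$ of \cite{WZL}, the interference term has disappeared and the order of the other term is identified. With a random source, (a) and (c) imply that no function independent of $\tau$ approximates $V^*$ to $o(\tau^{2/3})$ on $\{|Q|\le R\}$. In particular, an error linear in $\tau$, as stated for a related model in \cite[Corollary 1]{ZCLL}, is impossible in the present model.
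\end{remark}

\subsection{Explicit Forms for Weak Interference and for Long Queues}
Let $\epsilon$ be the largest $L_{kj}$ with $k\ne j$ and $\nu_{kj}>0$, or zero if there is none. It plays the role of $L^\delta=\mathcal O(\delta^{-2})$ in \cite{WZL}. The mean water-filling power at price $y>0$ is
\[
\bar p_k(y)=\E(y-\eta_k)^+=ye^{-a_k/y}-a_kE_1(a_k/y).
\]
Define the interference-free draining time $T_k=T_k(Q_k)\ge0$ and price $y_k^0$ by
\[
\int_0^{T_k}\Big[\nu_kE_1\Big(\frac{a_k}{d_k+w_ks}\Big)-\lambda_k\Big]ds=Q_k,\qquad y_k^0(t)=d_k+w_k(T_k-t)^+ .
\]
The per-flow priority function of \cite[Lemma 1]{WZL} is $J_k(Q_k)=\int_0^{Q_k}(d_k+w_kT_k(s))\,ds$.

\begin{theorem}[Exact Formula and Expansion under Weak Coupling]\label{t:weak}
For every $R>0$ there is $\epsilon_R>0$ such that the following hold for $\epsilon\le\epsilon_R$ and $|Q|\le R$.
\begin{enumerate}
\item[(a)] With $\Phi^\uparrow(x)=\min_{z\ge x}\Phi(z)$,
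\begin{equation}\label{e:hopf}
J(Q)=\max_{x\in\R^K}\Big\{x\cdot Q-\int_0^\infty\Phi^\uparrow(x-wt)\,dt\Big\}.
\end{equation}
\item[(b)] $\big|J(Q)-\sum_kJ_k(Q_k)-\sum_{k\ne j}L_{kj}J_{kj}(Q_k,Q_j)\big|\le C_R\,\epsilon^2$, where
\begin{equation}\label{e:Jkj}
J_{kj}=\frac{\nu_{kj}}{\gamma_jN_0}\int_0^\infty\big[\bar p_k(y_k^0(t))\,\bar p_j(y_j^0(t))-\bar p_k(d_k)\,\bar p_j(d_j)\big]dt .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

Formula \eqref{e:hopf} is a single concave maximization in $K$ variables, and it contains all orders in $\epsilon$. It resembles the formula of Hopf \cite{Hopf}, whose value in high dimension is emphasized in \cite{DO}.

\begin{remark}[Correction of the First Order Term]
Let $Q\to\infty$ along a ray in $(0,\infty)^K$, and let $\nu_{kj}>0$. Then $T_k\sim Q_k/(\nu_k\ln Q_k)$. Since $\bar p_k(y)\sim y$, formula \eqref{e:Jkj} gives
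\[
J_{kj}\sim\frac{\nu_{kj}w_kw_j}{6\gamma_jN_0}\,T_-^2\,(3T_+-T_-),\qquad T_-=\min(T_k,T_j),\quad T_+=\max(T_k,T_j).
\]
The term in \cite[Theorem 3]{WZL} is asymptotic to a constant multiple of $T_k^2T_j$. This has the right order when $T_k\le T_j$. Otherwise it is too large by a factor of order $T_k/T_j$.
\end{remark}

Expansions in $\epsilon$ are not uniform in $Q$, because long queues call for high power and the network becomes interference limited. To describe this regime, define
\[
\widehat G(x)=\E\max_k\sigma_kx_k^+,\qquad
J_\infty(Q)=\max_{x\ge0}\Big\{x\cdot Q-\int_0^\infty\widehat G(x-wt)\,dt\Big\}.
\]

\begin{theorem}[Large-Queue Asymptotics]\label{t:large}
Fix cross gains with $L_{kj}>0$ for all $k,j$. Then $c|Q|^2\le J_\infty(Q)\le C|Q|^2$ and, uniformly in $\tau\in(0,1]$,
\[
V^*(Q)=\frac{J_\infty(Q)}{\ln|Q|}\Big(1+\mathcal O\Big(\frac{\ln\ln|Q|}{\ln|Q|}\Big)\Big)\qquad\text{as }|Q|\to\infty .
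\]
The implied constant may depend on the cross gains.
\end{theorem}
\begin{IEEEproof}See Appendix F.\end{IEEEproof}

The leading term depends only on $w$ and the MAC law. The nearly cubic growth of the first order correction therefore does not occur in $V^*$.

\subsection{Asymptotically Optimal Power Control Algorithm}
The policy follows the optimal price path and corrects it link by link. For a parameter $b\ge1$, let
\[
f(x)=\frac{x^2}{2\tau^{1/3}}-b^2\tau\ln\Big(1+\frac x{b\tau}\Big),\qquad
f'(x)=\frac x{\tau^{1/3}}-\frac{b^2\tau}{x+b\tau}.
\]

\begin{algorithm}[Price Tracking]\label{alg}\
\begin{itemize}
\item \textbf{Step 1 [Planning]:} Compute $(y,q)$ of Theorem~\ref{t:exact} for $Q=Q(0)$. Set $X(0)=0$ and $u_n=[q(n\tau)-q((n+1)\tau)]/\tau$.
\item \textbf{Step 2 [Transmission]:} In slot $n$, use the powers $p(z)$, where $z_k=y_k(n\tau)+f'(X_k(n))$.
\item \textbf{Step 3 [Update]:} Set $X(n+1)=(X(n)+\tau u_n-\tau r(n))^++\tau A(n)$, and repeat Step 2 in the next slot.
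\end{itemize}
\end{algorithm}

From an empty start we have $X(n)=Q(n)$. The policy is then stationary, with the per-flow weights $y_k^*+f'(Q_k)$.

\begin{corollary}[Optimality Gap of Algorithm \ref{alg}]\label{c:alg}
For every $R>0$ there is $b=b_R$ such that, if $|Q|\le R$, $\tau\le b^{-3}$ and $N\tau\ge T(Q)$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{e:alg}
\mathcal C_N\le N\tau c^\infty+J(Q)+C_R\,\tau^{2/3}(1+N\tau).
\end{equation}
In particular, its average cost is at most $\theta^*+C_R\tau^{2/3}$.
\end{corollary}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

\begin{remark}[Computational Considerations]
Program \eqref{e:Jh} needs no grid over the queue lengths. However, evaluating $\Phi$ and running Step 2 require global solutions of the per-stage problem in \eqref{e:G}. This is a weighted sum-rate problem, and problems of that kind are NP-hard in general \cite{LZ}. We do not remove this static difficulty.
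\end{remark}

\section{Conclusion}
For the i.i.d.\ Rayleigh model of \cite{WZL}, we solved the coupled PDE at every interference level. On bounded sets, the solution approximates the priority function to order $\tau^{2/3}$, and this order is exact when a source is random. The solution also yields explicit formulas for weak coupling and for long queues, and a policy that is asymptotically optimal for short slots. Our constants depend on $K$, and we have not tried to control this dependence.

\section*{Appendix A: Proof of Lemma \ref{l:exist}}
The cost is nonnegative, continuous and coercive in $p$, and the transitions are weakly continuous. Under these conditions, the discounted optimality equation holds and is attained by an optimal stationary policy \cite[Theorem 2]{FKZ}. A system with shorter queues can copy the powers of one with longer queues, so $h=V_\alpha-V_\alpha(0)$ is nondecreasing and nonnegative.

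Serve one uniformly chosen link per slot, at a constant power so large that link $k$ gets mean rate at least $\lambda_k+1$. By Kingman's bound, $\sup_n\E|Q(n)|\le C$ from an empty start. Hence $\theta_\alpha=(1-\alpha)V_\alpha(0)/\tau$ is at most a constant $\bar\theta$. Under the $\alpha$-optimal policy, it follows that
\begin{equation}\label{e:hdrift}
\alpha\E h(Q')\le h(Q)+\tau(\bar\theta-\E|p|).
\end{equation}
We claim that
\begin{equation}\label{e:lip}
h(Q+D)-h(Q)\le C|D|\,(1+|D|+h(Q))\qquad\text{for all }D\ge0 .
\end{equation}

Call a slot \emph{good for $k$} if $\sigma_k=1$, $\eta_k\le1$ and all $F_{ij}\le1$. This has probability at least a constant $\pi_0>0$. Put $P_0=(|w|+\bar\theta)/\pi_0$. In a good slot with $|p|\le P_0$, replace $p$ by $(1+s)p+s\mathbf e_k$, where $s\in[0,1]$. Each $1+(Fp)_j$ grows by a factor at most $1+s$. So no rate decreases, and $v_k$ grows by at least $s/(2+2P_0)$. Thus $r_k$ grows by at least $\rho s$ for a constant $\rho>0$, while $|p|$ grows by at most $(1+P_0)s$.

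Let the system started at $Q+D$ copy the $\alpha$-optimal system started at $Q$, and keep a debt vector, initially $D$. In each slot, let $k$ index the largest debt. If the slot is good for $k$ and $|p|\le P_0$, make the above change with $\tau\rho s=\min(D_k,\tau\rho)$, and reduce $D_k$ by this amount. The queues of the copying system never exceed those of the reference system plus the debt.

A repayment lowers $|D|+|D|^2$ by at least $(1+|D|)\min(D_k,\tau\rho)\ge c_1\tau|D|$, where $c_1=\min(\rho,1/K)$. If $\pi$ is the conditional probability of a repayment, then $\E|p|\ge P_0(\pi_0-\pi)$. Consider
\[
\Xi(Q,D)=\frac{1+P_0}\rho|D|+\frac{P_0}{c_1}(|D|+|D|^2)+|D|\,h(Q)\ge0 .
\]
The decrease of the first term pays for the extra power. By \eqref{e:hdrift}, the expected extra cost of a slot plus $\alpha\E\Xi(Q',D')-\Xi(Q,D)$ is therefore at most
\[
\tau|D|\big(|w|-P_0\pi+\bar\theta-\E|p|\big)\le0 .
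\]
So the total discounted extra cost is at most $\Xi(Q,D)$, which proves \eqref{e:lip}.

Taking $Q=0$ in \eqref{e:lip} gives \eqref{e:growth} for $h$. With monotonicity, \eqref{e:lip} then makes $h$ locally Lipschitz, uniformly in $\alpha$. Limit points exist by the Arzel\`a--Ascoli theorem. Take a subsequence with $h\to V^*$ and $\theta_\alpha\to\theta^*$. By dominated convergence, $\E h(x+\tau A)$ converges uniformly over $0\le x\le Q$, so the discounted equation tends to \eqref{e:bellman}. As $V^*\ge0$, a minimizing policy in \eqref{e:bellman} has average cost at most $\theta^*$. By the Abelian inequality, every policy has average cost at least $\lim(1-\alpha)V_\alpha(Q)/\tau=\theta^*$.

\section*{Appendix B: Proof of Lemma \ref{l:G}}
\emph{1. Part (a):} Silencing all links with $y_j\le0$ or $\sigma_j=0$ strictly improves the objective unless they are already silent. So they are silent at a maximizer. If $p_k>0$, stationarity in $p_k$ and $\partial r_j/\partial p_k\le0$ for $j\ne k$ give
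\[
1\le y_k\frac{\partial r_k}{\partial p_k}=\frac{y_k}{(\eta_k+v_k)(1+(Fp)_k)} .
\]

\emph{2. Smoothness:} $G$ is convex, and $\E r(y)$ is a subgradient. Fix $k$ with $\sigma_k=1$, and fix everything except $(y_k,\eta_k)$, which we write as $(y,\eta)$ in this step. Let $y\ge0$ and $\eta>h>0$. Let $v$ and $v'$ be the values of $v_k$ at maximizers for $(y+h,\eta)$ and $(y,\eta-h)$, respectively. The two objectives differ only in the term of link $k$. Adding the two optimality inequalities gives
\[
0\le\int_{v'}^{v}\Big[\frac{y+h}{\eta+s}-\frac y{\eta-h+s}\Big]ds
=\int_{v'}^{v}\frac{h\,(\eta+s-y-h)}{(\eta+s)(\eta-h+s)}\,ds .
\]
If $v>v'$, then (a) gives $\eta+v\le y+h$ and the integral is negative. Hence $v\le v'$, and so
\[
r_k(y+h,\eta)\le r_k(y,\eta-h).
\]

The density $\pi_k(\eta)=a_k\eta^{-2}e^{-a_k/\eta}$ of $\eta_k$ is Lipschitz on $[0,\infty)$ and vanishes at $0$. Integrating and using (a), we get for $y+h\le Y$
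\begin{align*}
\E r_k(y+h,\eta_k)-\E r_k(y,\eta_k)
&\le\int_0^Y\ln\frac Y\eta\,|\pi_k(\eta+h)-\pi_k(\eta)|\,d\eta+\int_0^h\ln\frac Y\eta\,\pi_k(\eta)\,d\eta\\
&\le2Y\|\pi_k'\|_\infty h .
\end{align*}
Thus the $k$th component of the subgradient, which is nondecreasing in $y_k$ and zero for $y_k\le0$, is locally Lipschitz in $y_k$. All partial derivatives of the convex function $G$ therefore exist, so it is differentiable. On bounded sets, the Hessians of its mollifications are positive semidefinite with bounded trace. Hence $\nabla G$ is Lipschitz there. The same bounds hold conditionally on $(\sigma,F)$.

\emph{3. Strong Convexity:} Consider a box $[\underline y,Y]^K$ with $\underline y>0$. The events $\{\sigma_k=1,\ \eta_k<\underline y,\ \eta_j>Y\ \forall j\ne k\}$ are disjoint, and their probabilities are positive and independent of the cross gains. On the $k$th event, only link $k$ transmits, by (a). The maximum in \eqref{e:G} is then $y_k\ln(y_k/\eta_k)-y_k+\eta_k$, whose second derivative is at least $1/Y$. Off these events the maximum is still convex. This proves (b).

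\emph{4. Part (c):} Using one link alone shows that $G(y)$ grows superlinearly in $\max_ky_k^+$, uniformly in the cross gains. As $G\ge0=G(0)$, the function $G(y)-\lambda\cdot y$ is coercive and its minimizers have norm at most $C$. By (a), $\partial_kG(y)\le\nu_kE_1(a_k/y_k)<\lambda_k$ for $0<y_k<d_k$, and $\partial_kG(y)=0$ for $y_k\le0$. So every minimizer is at least $d$, and it is unique by (b).

\section*{Appendix C: Proof of Theorem \ref{t:exact}}
We construct a pair $(y,q)$ satisfying \eqref{e:comp} and then verify that it is optimal.

\emph{1. Construction on a Finite Horizon:} Fix $T>0$ and let $h=T/N$. In \eqref{e:Jh}, feasibility gives $y_n\le y^*+Tw$, and $\Phi$ is coercive, so a maximizer exists. Put $s_n=y_n-y_{n-1}+hw\ge0$. The KKT conditions give multipliers $q_1,\dots,q_N\ge0$ with $q_n\cdot s_n=0$ and
\[
q_{n+1}=q_n-h\nabla\Phi(y_n)\quad(0\le n\le N),
\]
where we set $q_0=Q$ and $q_{N+1}=q_N$.

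Suppose that $y_{n,k}<d_k$ for some $n<N$. Then $q_{n+1,k}>0$ by Lemma~\ref{l:G}(c), so $y_{n+1,k}=y_{n,k}-hw_k<d_k$. Iterating contradicts $y_N\ge d$. Hence all $y_n$ lie in the box $[d,y^*+Tw]$. Let $m,M$ be its constants.

Complementarity gives $s_n\cdot(q_{n+1}-2q_n+q_{n-1})\ge0$, that is, $s_n\cdot(\nabla\Phi(y_n)-\nabla\Phi(y_{n-1}))\le0$. Therefore
\[
m\|y_n-y_{n-1}\|^2\le hM\|w\|\,\|y_n-y_{n-1}\| .
\]
The linear interpolants of $(y_n,q_n)$ are thus uniformly Lipschitz. As $h\to0$, a subsequence converges uniformly to a pair $(y,q)$ on $[0,T]$. It satisfies $q(0)=Q$, $y(T)=y^*$, $\dot q=-\nabla\Phi(y)$, $q\ge0$ and $\dot y\ge-w$, with $\dot y_k=-w_k$ wherever $q_k>0$. Also,
\begin{equation}\label{e:box}
d\le y(t)\le y^*+Tw,\qquad\|\dot y\|\le M\|w\|/m .
\end{equation}

\emph{2. Finite Draining Time:} Both $q_k$ and $\dot q_k$ are Lipschitz, so $\dot q_k=\ddot q_k=0$ a.e.\ on $\{q_k=0\}$. Hence $\dot q\cdot(\dot y+w)=\ddot q\cdot(\dot y+w)=0$ a.e. Put $W=w\cdot q$. The first identity shows that $W-\Phi(y)$ is constant, equal to $W(T)$. The second gives
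\begin{equation}\label{e:Wconv}
\ddot W=\dot y\cdot\tfrac d{dt}\nabla\Phi(y)\ge0 .
\end{equation}
Since $\dot W(T)=0$, the function $W$ is convex and nonincreasing.

Let $T_0$ be the first zero of $W$, or $T$ if there is none. In both cases $y(T_0)=y^*$, so $\dot W(T_0)=0$. Suppose that $T_0\ge1$. On $[T_0-1,T_0)$ we have $d\le y\le y^*+w$, and $\|\dot y\|\ge\min_kw_k$ a.e.\ because some queue is nonempty. Strong convexity on this smaller box and \eqref{e:Wconv} give $\dot W(T_0-1)\le-c$, with $c$ independent of $T$ and $Q$. By convexity, $w\cdot Q\ge c(T_0-1)$.

Now choose $T=T(Q)=2+w\cdot Q/c$. Then $T_0<T$, so $q(T)=0$. Extending the pair by $(y^*,0)$ gives \eqref{e:comp}, and
\begin{equation}\label{e:energy}
\Phi(y(t))=w\cdot q(t)\quad\text{is nonincreasing in }t .
\end{equation}

\emph{3. Verification:} Let $B(z,y)=\Phi(z)-\Phi(y)-\nabla\Phi(y)\cdot(z-y)\ge0$ and $\ell=w\cdot q+y\cdot\nabla\Phi(y)-\Phi(y)$. For any $T'\ge T$ and any Lipschitz $\tilde y$, integrating $\frac d{dt}(\tilde y\cdot q)$ gives
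\begin{equation}\label{e:key}
\tilde y(0)\cdot Q-\int_0^{T'}\Phi(\tilde y)=\int_0^{T}\ell-\int_0^{T'}\big[B(\tilde y,y)+q\cdot(\dot{\tilde y}+w)\big].
\end{equation}
If $\dot{\tilde y}\ge-w$, the last integral is nonnegative, and it vanishes exactly for $\tilde y=y$. So $y$ is the unique maximizer in \eqref{e:J}, and $J(Q)=\int_0^T\ell$. For $Q=0$ the maximizer is constant and $J(0)=0$.

As a maximum of affine functions, $J$ is convex, with subgradient $y(0)$. Let $y,\tilde y$ be the maximizers for $Q,\tilde Q$, where $|Q|,|\tilde Q|\le R$. Using \eqref{e:key} in both directions and adding, we get
\begin{equation}\label{e:mono}
(y(0)-\tilde y(0))\cdot(Q-\tilde Q)\ge c_R\int_0^\infty\|y-\tilde y\|^2 .
\end{equation}
By \eqref{e:box}, the right side is at least $c_R\|y(0)-\tilde y(0)\|^3$. Hence $y(0)$ is continuous in $Q$, and $J$ is $\mathcal C^1$ with $\nabla J=y(0)$. Now \eqref{e:energy} at $t=0$ is \eqref{e:pde}.

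\emph{4. Discretization Error:} The averages of $y$ over the cells $[nh,(n+1)h]$ are feasible in \eqref{e:Jh}, and the first is at least $y(0)-hw/2$. Jensen's inequality gives $J_h\ge J-hw\cdot Q/2$.

Conversely, let $\hat y$ be the step function of any feasible sequence $(y_n)$. Summation by parts and \eqref{e:energy} give
\[
\int_0^{Nh}\hat y\cdot\nabla\Phi(y)=y_0\cdot Q+\sum_{n=1}^{N-1}(y_n-y_{n-1})\cdot q(nh)\ge y_0\cdot Q-\int_0^{T}w\cdot q .
\]
Together with $B(\hat y,y)\ge0$, this yields $y_0\cdot Q-\int_0^{Nh}\Phi(\hat y)\le\int_0^T\ell=J$.

\section*{Appendix D: Proofs of Theorem \ref{t:error} and Corollary \ref{c:alg}}
\emph{1. Preliminaries:} Iterating \eqref{e:bellman} shows that every policy satisfies
\begin{equation}\label{e:dp}
V^*(Q)\le\mathcal C_N-N\tau\theta^*+\E V^*(Q(N)),
\end{equation}
with equality for the optimal policy of Lemma~\ref{l:exist}. Since $Q'-Q\ge\tau(A-r)$, every policy and every $y\ge0$ satisfy, given the past and $Q$,
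\begin{equation}\label{e:dual}
\E\big[\tau|p|+y\cdot(Q'-Q)\big]\ge\tau\big(c^\infty-\Phi(y)\big).
\end{equation}
Under the optimal policy, $\E|Q(N)|$ is bounded along a subsequence, because the average cost is finite. Summing \eqref{e:dual} with $y=y^*$ along it gives $\kappa:=\theta^*-c^\infty\ge0$.

By Lemma~\ref{l:G}(b),
\begin{equation}\label{e:power}
\E|p(y)|=y\cdot\nabla G(y)-G(y)=c^\infty+y\cdot\nabla\Phi(y)-\Phi(y).
\end{equation}
Finally, for any sequence of rates, the recursion in Step 3 of Algorithm~\ref{alg} and $q\ge0$ give by induction
\begin{equation}\label{e:dom}
Q(n)\le q(n\tau)+X(n).
\end{equation}

\emph{2. Drift of the Tracking Error:} In this step and the next, constants may depend on $R$. They do not depend on $b$ until $b$ is fixed. Let $1\le b\le\tau^{-1/3}$. Condition on $X(n)=x$ under Algorithm~\ref{alg}, and write $y=y(n\tau)$, $u=u_n$ and
\[
s_k=\frac{x_k}{\tau^{1/3}},\qquad\rho_k=\frac{b\tau}{x_k+b\tau},\qquad\xi_k=f'(x_k)=s_k-b\rho_k,\qquad
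\mathcal D=\xi\cdot\big(\nabla\Phi(y+\xi)-\nabla\Phi(y)\big).
\]
Note that $\rho_k\le1$ and $s_k\rho_k\le b\tau^{2/3}$. By \eqref{e:box}, $|u-\nabla\Phi(y)|\le C\tau$. The increment of $X$ is
\[
\zeta=\tau(u-r+A+\omega),\qquad\omega=(r-u-x/\tau)^+ .
\]
Put $Z_k=1+|u_k|+r_k+A_k$. Then $|\zeta_k|\le\tau(Z_k-1)$, and Lemma~\ref{l:G}(a) gives $\E Z_k^4\le C(1+s_k)$.

If $\omega_k>0$, then $Z_k\ge1+x_k/\tau\ge1/\rho_k$. Hence $\omega_k\le Z_k^3\rho_k^2$ and $\xi_k\omega_k\le\tau^{2/3}Z_k^2$. Between $x_k$ and $x_k+\zeta_k\ge0$, we have $\tau f''\le\tau^{2/3}+Z_k^2\rho_k^2$. Taylor's formula gives
\[
\tau^{-1}\big[f(x_k+\zeta_k)-f(x_k)\big]+\omega_k\le\xi_k(u_k-r_k+A_k)+2Z_k^4(\tau^{2/3}+\rho_k^2).
\]
Let $U(x)=\sum_kf(x_k)$. Taking expectations, with $\E(r-A)=\nabla\Phi(y+\xi)$, we obtain
\begin{equation}\label{e:drift1}
\tau^{-1}\E[U(x+\zeta)-U(x)]+\E|\omega|+|x|\le-\mathcal D+C\sum_k(x_k+\rho_k^2)+Cb\tau^{2/3}.
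\end{equation}

Next we bound $\mathcal D$ from below. Let $\chi(t)=\min(t^2,t)$. Strong convexity in a ball of fixed radius about $y$, and monotonicity of $\nabla\Phi$ along the ray beyond that ball, give $\mathcal D\ge c\sum_k\chi(|\xi_k|)$. If one of $s_k$ and $b\rho_k$ is at least twice the other, then $|\xi_k|$ is at least half the larger. Otherwise, both have square at most $2bs_k\rho_k\le2b^2\tau^{2/3}$. In either case,
\[
\chi(|\xi_k|)\ge\tfrac18\big[\chi(s_k)+\chi(b\rho_k)\big]-b^2\tau^{2/3}.
\]
Moreover, $\chi(b\rho_k)\ge b\rho_k^2$. Also $\chi(s_k)\ge bx_k-b^2\tau^{2/3}$, by the inequality $\chi(t)\ge at-a^2$ with $a=b\tau^{1/3}\le1$. Thus
\[
\mathcal D\ge cb\sum_k(x_k+\rho_k^2)-Cb^2\tau^{2/3}.
\]

Fix $b=b_R$ so large that $\mathcal D/2$ absorbs the sum in \eqref{e:drift1}. For $\tau\le b^{-3}$, we conclude that
\[
\tau^{-1}\E[U(x+\zeta)-U(x)]+\E|\omega|+|x|+\mathcal D/2\le C\tau^{2/3}.
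\]
From $\ln(1+t)\le\sqrt t$ and Young's inequality, $f(t)\ge t^2/(4\tau^{1/3})-C\tau^{7/9}$. Summing over slots from $X(0)=0$ yields, for every $N$,
\begin{equation}\label{e:sum}
\tau^{-1/3}\E\|X(N)\|^2+\tau\sum_{n<N}\E\big[|\omega(n)|+|X(n)|+\mathcal D(n)\big]\le C\tau^{2/3}(1+N\tau).
\end{equation}

\emph{3. Corollary \ref{c:alg} and the Upper Bounds in (a):} By \eqref{e:power} and $G(y+\xi)\ge G(y)+\xi\cdot\nabla G(y)$, the conditional mean power obeys
\[
\E|p|\le y\cdot\E r-G(y)+\mathcal D=c^\infty+y\cdot u-\Phi(y)+\mathcal D+y\cdot\E(\omega-\zeta/\tau).
\]
Since $y(\cdot)$ is positive and Lipschitz, summation by parts gives
\[
-\sum_{n<N}y(n\tau)\cdot\zeta(n)\le C\tau\sum_{n<N}|X(n)|.
\]
For $N\tau\ge T$, the Riemann sum $\tau\sum_{n<N}[w\cdot q(n\tau)+y(n\tau)\cdot u_n-\Phi(y(n\tau))]$ is within $C\tau$ of $\int_0^T\ell=J(Q)$. Combining these facts with \eqref{e:dom} and \eqref{e:sum} proves \eqref{e:alg}. As $\kappa\ge0$, the corollary follows. The case $Q=0$ gives $\kappa\le C\tau^{2/3}$.

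By \eqref{e:sum}, some $N$ with $T\le N\tau\le T+3$ has $\E[|X(N)|+|X(N)|^2]\le C\tau^{2/3}$. For this $N$, we have $Q(N)\le X(N)$. Now \eqref{e:dp}, \eqref{e:alg} and \eqref{e:growth} give $V^*(Q)\le J(Q)+C_R\tau^{2/3}$. For $\tau>b^{-3}$, both upper bounds follow from Lemma~\ref{l:exist}, since $J\ge0$ and $c^\infty\ge0$.

\emph{4. The Lower Bound in (a) and (b):} Use the optimal policy, and put $\widetilde V(Q)=V^*(Q)-y^*\cdot Q$. We first show that
\begin{equation}\label{e:terminal}
\widetilde V\ge-C(\kappa+\tau).
\end{equation}
By \eqref{e:bellman} and \eqref{e:dual}, $\widetilde V(Q)\ge\tau(w\cdot Q-\kappa)+\E\widetilde V(Q')$. Let $S$ be the first $n$ with $w\cdot Q(n)\le\kappa+\tau$. Stopping at $S\wedge N$ and using $V^*\ge0$, we get
\[
\widetilde V(Q)\ge\tau\sum_{n<N}\E[w\cdot Q(n)-\kappa;\,S>n]-C(\kappa+\tau)-C\,\E[|Q(N)|;\,S>N].
\]
The last expectation is bounded along a subsequence, so the series of nonnegative terms converges. On $\{S>n\}$ we have $w\cdot Q(n)-\kappa\ge\frac\tau{\kappa+\tau}w\cdot Q(n)$. Hence the last expectation tends to zero, and \eqref{e:terminal} follows.

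Now let $y_n=y(n\tau)$ and $N=\lceil T/\tau\rceil$. Apply \eqref{e:dual} with the price $y_{n+1}$ in slot $n$. Since $y_{n+1}+\tau w\ge y_n$, the queue terms telescope, and equality in \eqref{e:dp} gives
\[
V^*(Q)\ge y_0\cdot Q-\tau\sum_{n=1}^N\Phi(y_n)-N\tau\kappa+\E\widetilde V(Q(N)).
\]
By \eqref{e:energy}, $\tau\sum_{n\ge1}\Phi(y_n)\le\int_0^\infty\Phi(y)$. Therefore $V^*(Q)\ge J(Q)-C\tau^{2/3}(1+|Q|)$ for all $Q$.

\emph{5. The Upper Bound in (b):} In slot $n$, use $p(y(t_n))$, where the $t_n$ are independent and uniform on $[n\tau,(n+1)\tau]$. Then $\E r(n)=\lambda+u_n$. Define $X$ by Step 3 of Algorithm~\ref{alg}.

Each coordinate of $X(n+1)-\tau A(n)$ is dominated by a Lindley recursion with the increments $\tau(A(n-1)+u_n-r(n))$, where $A(-1)=\lambda$. These increments are independent and centered. Their variances are at most $C\tau^2\ln^2(2+|Q|)$, by Lemma~\ref{l:G}(a) and the first bound in \eqref{e:box}. For $n\le N=\lceil T/\tau\rceil$, Doob's inequality gives
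\[
\E|X(n)|^2\le\Sigma^2:=C\tau(1+|Q|)\ln^2(2+|Q|).
\]
By \eqref{e:dp}, \eqref{e:power}, \eqref{e:dom}, \eqref{e:energy} and \eqref{e:growth},
\[
V^*(Q)\le J(Q)+\tau w\cdot Q+C(1+|Q|)\Sigma+C\Sigma^2 .
\]
This completes (b).

\emph{6. The Average Cost in (c):} This step is a version of the Berry--Gallager argument \cite{BG}. Suppose that $A_1$ has positive variance, and let $0<a\le1$. Let $\varphi$ be the convex $\mathcal C^1$ function with $\varphi(0)=\varphi'(0)=0$ whose second derivative is $a\tau^{-1/3}$ on $(0,2\tau^{2/3})$ and zero beyond. Then $0\le\varphi'\le2a\tau^{1/3}$.

Put $x=(Q_1-\tau r_1)^+$. If $Q_1\le\tau^{2/3}$ and $A_1,\lambda_1\le\tau^{-1/3}$, then $x+\tau A_1$ and $x+\tau\lambda_1$ both lie in the quadratic part of $\varphi$. So, for small $\tau$,
\[
\E_A\varphi(x+\tau A_1)\ge\varphi(x+\tau\lambda_1)+ca\tau^{5/3}\mathbf 1\{Q_1\le\tau^{2/3}\}.
\]
Bound $\varphi(x+\tau\lambda_1)$ below by the tangent at $Q_1$. Apply \eqref{e:dual} with $y=y^*+\varphi'(Q_1)\mathbf e_1$, for which $\Phi(y)\le Ca^2\tau^{2/3}$. With $\Psi(Q)=y^*\cdot Q+\varphi(Q_1)$, we obtain
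\[
w\cdot Q+\E|p|+\tau^{-1}\E[\Psi(Q')-\Psi(Q)]\ge c^\infty+\big(\min(w_1,ca)-Ca^2\big)\tau^{2/3}.
\]
Fix $a$ small enough to make the bracket positive. Since $0\le\Psi\le C|Q|$, averaging along the subsequence of Step 1 gives $\kappa\ge c\tau^{2/3}$.

\emph{7. The Priority Function in (c):} Choose a closed ball $\mathcal B\subset\{Q>0:|Q|\le R\}$ with center $Q^\circ$ and radius $2\varrho$. Fluid queues started in $\mathcal B$ stay positive for a time at least $c_R$. During this time, the difference of two optimal price paths is constant. So \eqref{e:mono} shows that $\nabla J$ is $C_R$-Lipschitz on $\mathcal B$.

Let $\Delta=\tau+\sup_{|Q|\le R}|V^*-J|\le C_R$ and $\phi(Q)=3\Delta\|Q-Q^\circ\|^2/\varrho^2$. The maximum of $V^*-J-\phi$ over $\mathcal B$ is attained at some $\hat Q$ within distance $\varrho$ of $Q^\circ$. With $y=\nabla J(\hat Q)$, it follows that for $\|\zeta\|\le\varrho$
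\[
V^*(\hat Q+\zeta)-V^*(\hat Q)\le(y+\nabla\phi(\hat Q))\cdot\zeta+C_R\|\zeta\|^2 .
\]
By \eqref{e:growth}, this holds for all $\zeta\ge-\hat Q$ after enlarging $C_R$.

Use the action $p(y)$ at $\hat Q$, and let $\zeta=Q'-\hat Q$. Since $(\tau r_k-\hat Q_k)^+\le\tau^2r_k^2/\hat Q_k$, we have $|\E\zeta+\tau\nabla\Phi(y)|\le C_R\tau^2$. Also $\E\|\zeta\|^2\le C_R\tau^2$. Then \eqref{e:bellman}, \eqref{e:power} and \eqref{e:pde} give
\[
\theta^*\le w\cdot\hat Q+c^\infty-\Phi(y)+C_R\Delta=c^\infty+C_R\Delta .
\]
By Step 6, $\Delta\ge c_R\tau^{2/3}$, which proves (c) for small $\tau$.

\section*{Appendix E: Proof of Theorem \ref{t:weak}}
A superscript $0$ refers to the system with zero cross gains. Thus $\partial_kG^0(y)=\nu_kE_1(a_k/y_k)$. The path $y^0$ of Section IV-B satisfies \eqref{e:comp} for this system. So it is the optimal path, by \eqref{e:key}, and $J^0=\sum_kJ_k$. Let $\mathcal E=G^0-G$.

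\begin{lemma}[Perturbation of the Per-Stage Value]\label{l:pert}
On a box $[\underline y,Y]^K$ with $\underline y>0$, the gradient $\nabla\mathcal E$ is bounded by $C\epsilon$ and is $C\epsilon$-Lipschitz, and
\[
\Big|\mathcal E(y)-\sum_{k\ne j}\frac{\nu_{kj}L_{kj}}{\gamma_jN_0}\,\bar p_k(y_k)\bar p_j(y_j)\Big|\le C\epsilon^2 .
\]
Here $C$ may depend on the box.
\end{lemma}
\begin{IEEEproof}
Condition on $(\sigma,F)$, discard the links with $\sigma_k=0$, and let $\phi=\max F_{kj}$. We have $\E\phi^2\le C\epsilon^2$ and $\E F_{kj}=\nu_{kj}L_{kj}/(\gamma_jN_0)$. So it suffices to prove the conditional statements with $\phi$ in place of $\epsilon$ and with the coefficients $F_{kj}$. If $\phi$ exceeds a fixed threshold $\phi_0>0$, they follow from the conditional bounds in Appendix B.

Let $\phi\le\phi_0$, with $\phi_0$ small. Every $v$ with entries in $[0,Y]$ is realized by the unique power vector $p=(I-\mathrm{diag}(v)F)^{-1}v$. By the Neumann series, $|p|=|v|+\psi(v)$, where $\psi(v)=v\cdot Fv+\mathcal O(\phi^2)$. The first and second derivatives of $\psi$ are nonnegative and $\mathcal O(\phi)$.

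By Lemma~\ref{l:G}(a), a maximizer has all $v_k<Y$. Its first order conditions are therefore
\[
v_k=\Big(\frac{y_k}{1+\partial_k\psi(v)}-\eta_k\Big)^+ .
\]
For small $\phi_0$, the right side is a $\frac12$-contraction in $v$, uniformly in $\eta$. Hence $v$ is a $C$-Lipschitz function of $y$, and $|v-v^0|\le C\phi$ for $v^0=(y-\eta)^+$. The loss in the per-stage maximum due to interference lies between $\psi(v)$ and $\psi(v^0)$. It thus equals $v^0\cdot Fv^0+\mathcal O(\phi^2)$. Averaging over the independent $\eta_k$ gives the expansion.

With $s_k=\ln(y_k/\eta_k)$, we have $r_k^0=s_k^+$ and $r_k=(s_k-\ln(1+\partial_k\psi(v)))^+$. Their difference is $\mathcal O(\phi)$. Along any unit-speed segment in $y$, it is Lipschitz, with derivative at most $C\phi+C\,\mathbf 1\{|s_k|\le C\phi\}$ in absolute value a.e. This bound has mean $\mathcal O(\phi)$, because $\ln\eta_k$ has a bounded density. As $\nabla\mathcal E=\E(r^0-r)$, the lemma follows.
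\end{IEEEproof}

For $|Q|\le R$, the paths $y$ and $y^0$ lie in one fixed box, by \eqref{e:box}. We apply Lemma~\ref{l:pert} on that box.

\emph{1. Part (a):} Where $q_k>0$, we have $\dot y_k=-w_k$. Almost everywhere on this set, if $\epsilon\le\epsilon_R$,
\[
\ddot q_k=w_k\,\partial_k^2G^0(y)+\tfrac d{dt}\partial_k\mathcal E(y)\ge c_R-C_R\epsilon\ge0 .
\]
Almost everywhere else, $\ddot q_k=0$. So $q_k$ is convex and eventually zero, hence nonincreasing. In other words, $\nabla\Phi(y(t))\ge0$.

Let $x=y(0)$. If $\partial_k\Phi(y(t))>0$, then $q_k>0$ on $[0,t]$, so $y_k(t)=x_k-w_kt$. For any $x'$ and any $z\ge x'-wt$, convexity now gives $\Phi(z)\ge\Phi(y(t))+\nabla\Phi(y(t))\cdot(x'-x)$. Thus
\[
\Phi^\uparrow(x'-wt)\ge\Phi(y(t))+\nabla\Phi(y(t))\cdot(x'-x).
\]
Equality holds for $x'=x$, because $y(t)\ge x-wt$. Integrating, with $\int_0^\infty\nabla\Phi(y)=Q$, proves \eqref{e:hopf}.

\emph{2. Part (b):} Write $\Phi=\Phi^0-\mathcal E+g$, where $g$ is the difference of the two constants $c^\infty$. Take a horizon $T'\in[1,C_R]$ that is valid for both systems and all $|Q|\le R$. Put $I=\int_0^{T'}[\mathcal E(y^0)-g]$.

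Identity \eqref{e:key} for the coupled system, with $\tilde y=y^0$, gives $J\ge J^0+I$. The same identity for the uncoupled system, with $\tilde y=y$, gives
\[
J\le J^0+I+\int_0^{T'}\Big[C_R\epsilon\|y-y^0\|-\frac m2\|y-y^0\|^2\Big]\le J^0+I+C_R\epsilon^2 .
\]
At $Q=0$ we have $J=J^0=0$ and $y^0\equiv d$, so $|g-\mathcal E(d)|\le C_R\epsilon^2$. Therefore $J-J^0$ is within $C_R\epsilon^2$ of $\int_0^{T'}[\mathcal E(y^0)-\mathcal E(d)]$. Lemma~\ref{l:pert} now gives (b).

\section*{Appendix F: Proof of Theorem \ref{t:large}}
Here the constants may depend on all path gains. Since $c|x^+|\le\widehat G(x)\le|x^+|$, the function $I(x)=\int_0^\infty\widehat G(x-wt)\,dt$ lies between $c|x|^2$ and $C|x|^2$ on $\R_+^K$. It is homogeneous of degree two. This gives the bounds on $J_\infty$ and, for $s>0$,
\begin{equation}\label{e:scale}
\max_{x\ge0}\{x\cdot Q-sI(x)\}=J_\infty(Q)/s,
\end{equation}
with a maximizer of norm at most $C|Q|/s$. Let $\Lambda=\ln|Q|$ be large.

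\emph{1. Upper Bound on $J$:} For $y\ge0$, give the power $|Q|/\Lambda^2$ to a link maximizing $\sigma_ky_k$, and silence the others. Since $\lambda\cdot y\le C\widehat G(y)$ and $c^\infty\ge0$, we get
\[
\Phi(y)\ge\Lambda_-\widehat G(y)-|Q|/\Lambda^2,\qquad\Lambda_-=\Lambda-2\ln\Lambda-C .
\]
The optimal path satisfies $y(t)\ge y(0)-wt$. By \eqref{e:box}, there is $T'\le C|Q|$ with $T'\ge T$ and $y(0)\le wT'$. Integrating over $[0,T']$ and using \eqref{e:scale} gives
\[
J(Q)\le J_\infty(Q)/\Lambda_-+C|Q|^2/\Lambda^2 .
\]

\emph{2. Lower Bound on $J$:} Let $y\ge0$ with $|y|\le|Q|$, and let $j$ be a link with the largest power in $p(y)$. By Lemma~\ref{l:G}(a), $r_j\le\Lambda+\ln^+(1/\eta_j)$. Every other transmitting link $k$ has $v_k\le1/F_{kj}=\gamma_jN_0/H_{kj}$. Consequently,
\[
|r|\le\Lambda+\sum_i\ln^+\frac1{\eta_i}+\sum_{k\ne i}\ln\Big(1+\frac{\gamma_iN_0}{H_{ki}\eta_k}\Big).
\]
Both sums are integrable and independent of $\sigma$. As $y\cdot r\le|r|\max_k\sigma_ky_k$, we obtain $G(y)\le\Lambda_+\widehat G(y)$, where $\Lambda_+=\Lambda+C$.

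Let $x$ attain \eqref{e:scale} for $s=\Lambda_+$, and use the price path $\tilde y(t)=y^*+(x-wt)^+$. It has $|\tilde y|\le|Q|$ and reaches $y^*$ by time $C|Q|/\Lambda$. Until then, $\Phi(\tilde y(t))\le\Lambda_+\widehat G(x-wt)+C\Lambda$. Hence
\[
J(Q)\ge J_\infty(Q)/\Lambda_+-C|Q| .
\]
The two bounds give the stated asymptotics for $J$. Theorem~\ref{t:error}(b) transfers them to $V^*$.

\end{document}
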